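# Computational Robustness Is Not PAC Learnable Unless NP Has Small Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jha, Mahloujifar and Mahmoody showed that a classifier can resist all polynomial-time attackers even though it has adversarial examples, and they proposed PAC learning against such attackers. Their robust classifiers are written down in advance. In this work, we ask whether such a classifier can be found from data, given that the hypothesis class contains one. For information-theoretic robustness the answer is yes, with sample complexity logarithmic in the size of the class.

For computational robustness we show that the answer is no, unless $\mathbf{NP}\subseteq\mathbf{P/poly}$. There is a class of just *two quadratic threshold functions* on which every learner with polynomially many samples has computational risk at least $1/2-o(1)$, although one of the two has negligible computational risk. The learner may use unlimited time and output any Boolean function. Halfspaces are learnable, so the degree is optimal. If the learner may also detect tampering, the optimal worst-case risk for $k$ hypotheses and $m\gg k$ samples is $(1+o(1))\frac{k-1}{em}$, compared with $O(\frac{\log k}{m})$ in the information-theoretic setting, and classes of polynomial-size circuits remain unlearnable. Conversely, if $\mathbf{NP}\subseteq\mathbf{P/poly}$, then all such classes are learnable.

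## 1 Introduction

A classifier is robust if small changes to a test instance do not make it err. Usually this means that harmful changes do not exist. Garg et al. (2020) asked only that they be hard to find. Using digital signatures, they built classifiers that unbounded attackers break with a few bit flips and that efficient attackers cannot break with many more. They also defined PAC learning against efficient attackers.

**Does robustness generalize?** Information-theoretic robustness does. If a finite class $\mathcal H$ contains a perfectly robust hypothesis, then choosing one that is robust on $O(\log|\mathcal H|/\varepsilon)$ examples gives expected adversarial risk $\varepsilon$. Finite VC dimension also suffices (Montasser et al., 2019). The required number of samples is now known to be linear in that dimension (Montasser, 2026), and to match ordinary PAC learning up to constants (Hanneke and Shaeiri, 2026).

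**What if the good hypothesis is only computationally robust?** This is the case in which hardness has something to offer, and those theorems do not cover it. Computational risk is a maximum over attackers that may depend on the distribution, so it is not the average of a fixed loss. This leads to our question.

> *If a hypothesis class contains a computationally robust classifier, can polynomially many examples produce one?*

### 1.1 Our Results

All our lower bounds assume only $\mathbf{NP}\not\subseteq\mathbf{P/poly}$. They apply to improper learners with unlimited running time.

**Two hypotheses are already too many.** We give two quadratic threshold functions on the Boolean cube such that, even when one of them is promised to be computationally robust, no learner that must always predict a label does better than a coin toss (Theorem 8). If the learner takes $m$ examples, the attacker is a uniform polynomial-time algorithm that takes $2m+2$ examples and never queries the classifier. The result extends to networks with one hidden layer (Corollary 9).

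**How much does tamper detection help?** Garg et al. allow a classifier to reject a suspicious input. With this option, $k$ hypotheses can be learned from $m$ examples to risk $\frac{k-1}{em}$ (Theorem 25). We prove a matching lower bound of $\frac{k-1}{e(m+k)}$. It holds even if the target withstands $n^{1-\gamma}$ flips on $n$-bit inputs and the learner needs to withstand only $n^\gamma$ (Theorem 20). Thus the dependence on $k$ is exponentially worse than in Occam's razor. For large classes, tamper detection does not help, even when the target never uses it (Theorem 15).

**From unlearnability back to hardness.** Our assumption is necessary: polynomially many samples suffice for all efficient classes if and only if $\mathbf{NP}\subseteq\mathbf{P/poly}$ (Theorem 23). Quantitatively, $O(s\log s+\log|\mathcal H|)$ examples give small constant risk against attackers of size $s$, while our two quadratic functions need $\Omega(s/n^2)$. In cryptography, a fixed polynomial effort protects against all polynomial-time attackers. In distribution-free learning, the amount of data has to grow with the attacker.

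**What do these results not say?** The bad distribution depends on the learner's sample size, and we do not claim that it is natural or efficiently samplable. Because the assumption is worst-case, the lower bounds hold for infinitely many input lengths.

**Other related work.** Bubeck et al. (2019) and Degwekar et al. (2019) show that robust learning can be hard for *efficient* learners, and Awasthi et al. (2019) show this for proper learning of quadratic threshold functions. Garg et al. (2022) show that bounding the attacker can reduce model size. In these works an unbounded learner succeeds with polynomially many samples. Likewise, the backdoors of Goldwasser et al. (2022) are hidden from efficient observers.

The closest positive result is by Montasser et al. (2021). Against *one* fixed imperfect attacker that the learner can run, their sample complexity is nearly linear in the Littlestone dimension, which is at most $\log|\mathcal H|$. We show that nothing similar holds against all efficient attackers at once. Finally, Diochnos et al. (2019) and Gourdeau et al. (2019) prove sample lower bounds for a different goal, namely matching the target's values at perturbed points. We ask only for the label of the unperturbed point.

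#### 1.1.1 Techniques

*Initial attempt.* Let an instance carry two independently signed copies of its label. Let $h_1$ trust the first copy and $h_2$ the second. Suppose the distribution leaks a forgery for one copy, and the learner cannot tell which. The attacker makes the copies disagree, and the learner has to guess. There are two problems. An unbounded learner may notice the leak. Also, the attacker can erase the trusted signature, so neither hypothesis is robust if it must output a label.

*Actual construction.* We mask the leak with a random polynomial, as in the secret sharing of Shamir (1979). The learner sees too few evaluations to learn anything, while the attacker interpolates.

The main work is to replace the signatures by a quadratic polynomial. We nest one independent set problem inside another. Moving from label 0 toward label 1 requires solving an inner problem, and moving back requires solving the outer one. As a result, an efficient attacker cannot move the trusted copy halfway in either direction without being noticed. A linear test then identifies the label.

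*Learners with tamper detection.* Such a learner can reject copies that disagree. To defeat it, we make the attacked instance have exactly the distribution of an honest instance of the other label. The target recognizes it through a correlation with a string that the learner does not know.

## 2 Defining Computationally Robust PAC Learning

**Notation.** Instances lie in $\{0,1\}^n$, labels lie in $\{0,1\}$, and $\mathsf{HD}$ is Hamming distance. The length $n$ ranges over an infinite set, along which all asymptotics are taken. We write $\mathrm{negl}$ for $n^{-\omega(1)}$. A hypothesis maps instances to $\{0,1,\star\}$, where $\star$ reports tampering, and $\mathsf{Risk}_D(h)=\Pr_{(x,y)\gets D}[h(x)\ne y]$. Circuit size counts gates and wires. A class $\mathcal H=(\mathcal H_n)$ is *efficient* if its members have circuits of a fixed polynomial size.

**Definition 1 (Adversarial risk; Garg et al., 2020).** A string $x'$ *defeats* $h$ at $(x,y)$ with budget $b$ if either

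- $x'=x$ and $h(x)\neq y$, or
- $\mathsf{HD}(x,x')\le b$ and $h(x')=1-y$.

An attacker receives $(x,y)\gets D$ and may query $h$ and sample from $D$. We let $\mathsf{AdvRisk}_{D,b,s}(h)$ be the largest probability with which an attacker of size $s$ outputs a defeating string.

By averaging, an attacker's coins and samples can be hardwired without loss.

**Definition 2 (Computationally robust learning).** A sequence $D=(D_n)$ is *$B$-realizable* by $\mathcal H$ if there are $h_n^*\in\mathcal H_n$ with $\mathsf{AdvRisk}_{D_n,B,s}(h_n^*)=\mathrm{negl}$ for every polynomial $s$.

A learner $L$ is any randomized map from $m(n)$ examples to hypotheses. It *attains risk $\varepsilon$ at budgets $(B,b)$* if, for every $B$-realizable $D$ and every polynomial $s$,
$$\mathbb E_{S\gets D_n^m,\ h\gets L(S)}\big[\mathsf{AdvRisk}_{D_n,b,s}(h)\big]\le\varepsilon+\mathrm{negl}.$$
The class is *learnable* at $(B,b)$ if every inverse-polynomial risk is attained with some polynomial $m$. A learner is *without tamper detection* if its hypotheses never output $\star$.

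An $(\varepsilon,\delta)$ PAC learner attains risk $\varepsilon+\delta$, so our lower bounds cover that formulation too. Taking $B>b$ only helps the learner. The attackers in our lower bounds do not depend on the learned hypothesis, so it also makes no difference if they are fixed before training.

## 3 From Computational Hardness to Unlearnability

Throughout this section we assume $\mathbf{NP}\not\subseteq\mathbf{P/poly}$.

A *gap problem* has yes-instances and no-instances of each size $N$, written with $\mathrm{poly}(N)$ bits. It has a polynomial-time verifier that accepts some certificate for each yes-instance and none for any no-instance. Appendix A gives the two gap problems we use. The following is a standard minimax argument (see Lipton and Young, 1994).

**Lemma 3 (Hard instances).** *Consider an NP-hard gap problem whose yes-instances of size $N$ are divided into $\mathrm{poly}(N)$ types. For infinitely many $N$ there are distributions $\mu_N$, each on yes-instances of size $N$ and of one type, on which every polynomial-size circuit family finds a certificate with negligible probability.*

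**Proof.** Fix $c$. Suppose that for all large $N$, every distribution on a single type is solved with probability at least $N^{-c}$ by some circuit of size $N^c$. By the minimax theorem, each type has a distribution over such circuits that solves each of its instances with probability at least $N^{-c}$. By a union bound, polynomially many circuits together solve all $2^{\mathrm{poly}(N)}$ yes-instances. Running them and verifying their outputs decides the gap problem, so $\mathbf{NP}\subseteq\mathbf{P/poly}$, a contradiction.

Hence for each $c$ there is an arbitrarily large $N_c$ with a distribution on which all circuits of size $N_c^c$ succeed with probability below $N_c^{-c}$. Choose $N_1<N_2<\cdots$. ∎

All lengths below are polynomially related to $N$. We pass to a subsequence so that different $N$ give different lengths. In reductions, we hardwire everything that is independent of the challenge instance, including certificates of other instances.

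### 3.1 Hiding a Leak from the Learner

We first reduce to a setting in which the attacker is simply handed a perturbed instance.

**Definition 4 (Leaky problem).** A *leaky problem* with budgets $(B,b)$ has a finite index set $J$. For each $j\in J$ it has a hypothesis $g_j$ on $\{0,1\}^\ell$, of fixed polynomial size, and a distribution $Q_j$ on triples $(w,y,z)$ with $\mathsf{HD}(w,z)\le b$. We require *security*: for every choice of $j=j(\ell)$, a polynomial-size circuit given $(w,y,z)\gets Q_j$ defeats $g_j$ at $(w,y)$ with budget $B$ with only negligible probability.

A *blind learner* receives the pairs $(w,y)$ from $m$ draws of $Q_j$, for a hidden uniform $j\in J$, and outputs a hypothesis $g$. For a fresh draw from $Q_j$, put
$$\mathsf{err}=\Pr[g(w)\ne y],\qquad \mathsf{hit}=\Pr[g(z)=1-y].$$

**Construction 5 (Masking the leak).** Given a leaky problem, identify $\{0,1\}^\ell$ with $\mathbb F=\mathrm{GF}(2^\ell)$ and let $n=5\ell$.

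1. The class $\mathcal H$ consists of $h_j(w,\tau)=g_j(w)$ for $j\in J$, where $\tau\in\mathbb F^4$.
2. For a polynomial $P$ over $\mathbb F$ of degree less than $2m+2$, the distribution $D_{j,P}$ draws $(w,y,z)\gets Q_j$ and uniform $r,r'\in\mathbb F$. It outputs $((w,\tau),y)$ with
$$\tau=\big(r,\ P(r)+z,\ r',\ P(r')\big).$$
3. The attacker $\mathsf A_m$ draws $2m+2$ examples and interpolates $P$ from their last two entries. It then recovers $z$ from its challenge and outputs $(z,\tau)$.

The class does not depend on $m$. The attacker has budget $b$, and with $P$ hardwired it is a circuit of size $O(mn^2)$. For a learner $L$, write $\mathsf{Risk}(L)$ for the expected risk of its output and $\mathsf{Win}(L)$ for the probability that $\mathsf A_m$ defeats that output. Both are lower bounds on the expectation in Definition 2, for a suitable polynomial $s$.

**Lemma 6.** *Let $m$ be polynomial. Every sequence of distributions $D_{j,P}$ is $B$-realizable by $\mathcal H$. For every learner $L$ with $m$ examples, there is a blind learner with $m$ examples such that, for uniform $j$ and $P$,*
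$$\mathbb E_{j,P}\,\mathsf{Risk}(L)\ge\mathsf{err}-\mathrm{negl},\qquad \mathbb E_{j,P}\,\mathsf{Win}(L)\ge\mathsf{hit}-\mathrm{negl}.$$
*If $L$ is without tamper detection, so is the blind learner.*

**Proof.** Take a polynomial-size attacker against $h_j$ on $D_{j,P}$. Hardwire its samples and replace its queries by the circuit for $h_j$. Given $(w,y,z)$, and with $P$ hardwired, we can form $\tau$ and run this attacker. If its output $(w',\tau')$ defeats $h_j$, then $w'$ defeats $g_j$. Security therefore gives realizability.

The training set and the challenge together use $2m+2$ evaluation points. These are distinct except with probability $(2m+2)^2/2^\ell$. When they are distinct, the values of a uniform $P$ at them are independent and uniform. Up to negligible statistical distance, all $m+1$ strings $\tau$ can thus be replaced by uniform strings independent of everything else.

The blind learner appends uniform strings to its examples, runs $L$ to obtain $h$, and outputs $g=h(\cdot,\tau)$ for one more uniform $\tau$. Since $\mathsf A_m$ fails to interpolate with probability at most $(2m+2)^2/2^\ell$, both inequalities follow. ∎

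### 3.2 Unlearnability without Tamper Detection

We use the graph $G_N$ of Appendix A, with vertex set $V$ and adjacency relation $\sim$. It depends only on $N$, and its independent sets have at most $N$ vertices. Lemma 3 gives a distribution on pairs $(R,I)$, where $I\subseteq R\subseteq V$ and $I$ is an independent set of size $N$. Given only $R$, it is hard to find a *certificate*, meaning an independent subset of $R$ of size at least $N/2$.

**Construction 7 (Two quadratic threshold functions).** Let $b=N^2$ and $J=\{1,2\}$.

1. A *copy* consists of bits $f_c$, bits $f_{c,v}$, and a table of bits $T_{c,v}$, for $c,v\in V$.

2. To sample a copy, independently draw an outer pair $(R,I)$ and an inner pair $(R_c,I_c)$ for every $c\in V$. Set $f_c=\mathbf 1[c\notin R]$ and $f_{c,v}=\mathbf 1[v\notin R_c]$. Let $T^1$ be the table whose row $c$ is the indicator of $I_c$. Let $T^0$ be $T^1$ with the rows $c\in I$ set to zero. Thus $\mathsf{HD}(T^0,T^1)=b$.

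3. The distribution $Q_j$ draws a uniform $y$ and two independent copies. In $w$, each copy uses its table $T^y$. The string $z$ is the same, except that copy $3-j$ uses its table $T^{1-y}$.

4. For any string in the format of a copy, put $d_c=N-\sum_vT_{c,v}$ and
$$\mathrm{Def}=\sum_c d_c,\qquad
\mathrm{In}=\sum_c\Big(\sum_{v\sim v'}T_{c,v}T_{c,v'}+\sum_v f_{c,v}T_{c,v}\Big),\qquad
\mathrm{Out}=\sum_{c\sim c'}d_cd_{c'}+\sum_c f_cd_c .$$
With subscripts denoting the two copies, let
$$(F_1,F_2,F_3,F_4)=\big(b-\mathrm{Def}_1-\mathrm{Def}_2,\ \ -\mathrm{In}_1-\mathrm{In}_2,\ \ \mathrm{Out}_1+\mathrm{Out}_2,\ \ \mathrm{Def}_{3-j}-\mathrm{Def}_j\big).$$
The hypothesis $g_j$ outputs 1 if this vector is nonzero and its first nonzero entry is positive. Otherwise it outputs 0.

Each $F_i$ is an integer polynomial of degree at most two, bounded in absolute value by some integer $W=\mathrm{poly}(N)$. Hence $g_j=\mathbf 1\big[\sum_i (W+1)^{4-i}F_i>0\big]$ is a quadratic threshold function.

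**Theorem 8.** *There are a budget $b=n^{\Omega(1)}$ and a class $\{h_1,h_2\}$ of quadratic threshold functions, with polynomially bounded integer weights, for which the following holds. For every learner $L$ without tamper detection that uses polynomially many examples, there is a $b$-realizable $D$ on which, with budget $b$,*
$$\mathsf{Win}(L)\ge \tfrac12-\mathrm{negl}.$$

Before the proof, we note that the bound passes to every class containing $h_1$ and $h_2$. On the Boolean cube, $x_ix_j$ equals $\mathrm{ReLU}(x_i+x_j-1)$ and is computed by a decision tree of depth two.

**Corollary 9.** *At budgets $(b,b)$, without tamper detection and with polynomially many examples, no constant risk below $1/2$ is attainable for any of these classes: quadratic threshold functions, ReLU networks with one hidden layer of width $n^2$, and weighted votes of depth-two decision trees.*

**Proof (of Theorem 8).** We first prove that the target is robust.

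**Claim 10.** *Construction 7 is a leaky problem with budgets $(b,b)$.*

**Proof.** Let $w'$ be a string within distance $b$ of $w$ with $g_j(w')\ne y$. We extract a certificate from copy $j$ of $w'$. Note that $w$ and $z$ agree on this copy.

*Case $y=0$.* At $w$ we have $F_1=-b$, and one flip changes $F_1$ by at most one. Output 1 requires $F_1\ge0$. So exactly $b$ bits were flipped, each a table entry going from 0 to 1, and $F_1=0$. In particular, all the $f$ bits are intact.

Since $F_2\le0$ always, we must have $F_2=0$. Thus in both copies, each row $c$ is an independent subset of $R_c$ and has at most $N$ ones. Rows outside $I$ already had $N$ ones, so $d_c=0$ for $c\notin I$. Because $I$ is an independent subset of $R$, this gives $F_3=0$.

Therefore $F_4>0$. Together with $\mathrm{Def}_1+\mathrm{Def}_2=b$, this gives $\mathrm{Def}_j<N^2/2$. One of the $N$ rows $c\in I$ of copy $j$ thus has more than $N/2$ ones, and it is a certificate for $R_c$.

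These rows are zero in $w$ and $z$, so the attacker's input depends on $(R_c,I_c)$ only through $R_c$. Fix the outer pair, one such $c$, and all other pairs, and place a challenge instance at $R_c$. For the best such choices, this finds a certificate with at least $1/N$ times the attacker's success probability. That probability is therefore negligible.

*Case $y=1$.* At $w$ we have $F_1=b$, and output 0 requires $F_1\le0$. So exactly $b$ table entries went from 1 to 0, nothing else changed, and $F_1=0$. Each row $c$ is now a subset of $I_c$. Hence $F_2=0$ and $0\le d_c\le N$.

All terms of $F_3$ are then nonnegative, so output 0 forces all of them to vanish. This means that in copy $j$, the set $\{c:d_c>0\}$ is an independent subset of $R$. Output 0 also forces $F_4\le0$, that is, $\mathrm{Def}_j\ge N^2/2$. The set therefore has at least $N/2$ elements and is a certificate for $R$.

The table $T^1$ does not depend on $I$. We can thus place a challenge instance at the outer set $R$ of copy $j$, and the success probability is again negligible. ∎

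Next we show that the learner has to guess.

**Claim 11.** *Every blind learner without tamper detection has $\mathsf{hit}=1/2$.*

**Proof.** The distribution of $(w,y)$ does not depend on $j$, so $g$ is independent of $j$ and of the fresh draw. For $(j,y)=(1,0)$ and for $(j,y)=(2,1)$, the string $z$ consists of independent copies with tables $(T^0,T^1)$. For $(1,1)$ and $(2,0)$, it consists of independent copies with tables $(T^1,T^0)$. Hence $y$ is uniform given $g$ and $z$. ∎

Apply Lemma 6, and for each $n$ choose $(j,P)$ maximizing $\mathsf{Win}(L)$. Theorem 8 follows. ∎

### 3.3 Unlearnability with Tamper Detection

Theorem 8 uses the fact that the learner must predict a label and must match the target's budget exactly. We now remove both restrictions, at the cost of less simple hypotheses.

**Definition 12 (Lock).** A *$(b,B)$-lock* is a polynomial-size decoder $\mathsf{Dec}$, with values in $\{0,1,\star\}$, and a distribution on pairs $(w_0,w_1)$ with $\mathsf{HD}(w_0,w_1)\le b$. For each $\beta\in\{0,1\}$, a polynomial-size circuit given $w_\beta$ must have negligible probability of defeating $\mathsf{Dec}$ at $(w_\beta,\beta)$ with budget $B$. We call $w_\beta$ the lock *set to* $\beta$, and replacing it by $w_{1-\beta}$ *toggling* it.

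Part (a) below is the construction of Garg et al. (2020), applied to a one-bit signature in the style of Lamport (1979). Part (b) uses two known ideas: authentication turns errors into erasures (Rabin and Ben-Or, 1989), and a linear code shares a secret (Massey, 1993).

**Lemma 13.** *For infinitely many $N$ there exist:*

*(a) for any polynomial $B$, an $(N,B)$-lock of length $\Theta(BN^2)$;*

*(b) for any constant integer $C\ge1$, a $(b,Cb)$-lock of length $\mathrm{poly}(N)$, for some $b\ge1$, whose decoder never outputs $\star$.*

**Proof.** Apply Lemma 3 to the problem of Theorem 27, with the weight bound $\kappa$ as the type. Certificates have $N$ bits. Let $\mathsf{Check}(\phi_0,\phi_1,\sigma)$ be 0 if $\sigma$ certifies $\phi_0$, otherwise 1 if it certifies $\phi_1$, and otherwise $\star$.

(a) Draw independent instances $\phi_0,\phi_1$ with certificates $\sigma_0,\sigma_1$. Let $w_\beta$ consist of $2B+1$ repetitions of $(\phi_0,\phi_1)$, followed by $\sigma_\beta$. The decoder recovers the instances by majority and applies $\mathsf{Check}$. It never outputs $\star$ on $w_\beta$. So any defeating string contains a certificate for $\phi_{1-\beta}$, and $w_\beta$ can be formed without one.

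(b) Take a code that maps $N$ bits to $\Lambda$ bits and efficiently corrects $\eta\Lambda$ errors, for a constant $\eta>0$. Use Theorem 27 with $K=\lceil C/\eta\rceil$.

Draw an instance $(M,v,\kappa)$ with a solution $\xi$ of weight at most $\kappa$. Draw $u^0$ uniformly from $\ker M$ and put $u^1=u^0+\xi$. For $i\in[N]$ and $\beta\in\{0,1\}$, draw further independent instances $\phi_{i,\beta}$ with certificates $\sigma_{i,\beta}$.

Let $b=\kappa\Lambda$. The string $w_\beta$ consists of $2Cb+1$ repetitions of all the instances, followed by $N$ blocks, where block $i$ encodes $\sigma_{i,u_i^\beta}$. Then $\mathsf{HD}(w_0,w_1)\le b$.

The decoder recovers the instances by majority. It decodes block $i$ and applies $\mathsf{Check}(\phi_{i,0},\phi_{i,1},\cdot)$ to obtain $\tilde u_i$, with $\tilde u_i=\star$ if decoding fails. It outputs 0 if some vector in $\ker M$ agrees with $\tilde u$ outside $E=\{i:\tilde u_i=\star\}$, and outputs 1 otherwise.

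Consider an efficient attack on $w_\beta$ with budget $Cb$. As in (a), and by a union bound, $\tilde u_i\in\{u_i^\beta,\star\}$ for all $i$ except with negligible probability. Assume this holds. A block with at most $\eta\Lambda$ flips is not in $E$, so $|E|\le Cb/(\eta\Lambda)\le K\kappa$.

If $\beta=0$, then $u^0$ agrees with $\tilde u$ outside $E$ and the output is correct. If $\beta=1$ and the output is 0, then some $u\in\ker M$ agrees with $u^1$ outside $E$. The system $Mx=v$ then has the solution $u+u^1$, which is supported in $E$. Gaussian elimination finds a solution supported in $E$, and this is a certificate for $(M,v,\kappa)$. But $w_1$ can be generated without $\xi$, because $u^1$ is a uniform solution of $Mx=v$. So this event has negligible probability. ∎

**Construction 14 (Attacks that look honest).** Fix a constant integer $C\ge1$. Take $4N$ independent $(b_0,8Cb_0)$-locks from Lemma 13(b), indexed by $(t,\Delta)\in[N]\times\mathbb F_2^2$. Let $b=Nb_0$ and $J=(\mathbb F_2^2)^N$. For bits $u_{t,\Delta}$, define the *parity* and *address* of group $t$ by
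$$y_t=\sum_\Delta u_{t,\Delta}\in\mathbb F_2,\qquad a_t=\sum_\Delta u_{t,\Delta}\,\Delta\in\mathbb F_2^2 .$$

1. The distribution $Q_j$ draws a uniform $y$. Independently for each group, it draws four uniform bits subject to $y_t=y$. The string $w$ consists of the locks set to these bits.
2. The string $z$ is obtained by toggling lock $(t,a_t+j_t)$ in every group $t$.
3. The hypothesis $g_j$ decodes all locks and computes each group's parity and address. It outputs the majority of the votes $y_t\oplus\mathbf 1[a_t=j_t]$, with ties going to 0.

**Theorem 15.** *For every constant $C$, there are a budget $b$ and an efficient class of hypotheses that never output $\star$, for which the following holds. For every learner $L$ that uses polynomially many examples, even with tamper detection, there is a $Cb$-realizable $D$ on which, with budget $b$,*
$$\mathsf{Risk}(L)+\mathsf{Win}(L)\ge1-\mathrm{negl}.$$

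In particular, no constant risk below $1/2$ is attainable, and a learner that is accurate on honest inputs is defeated almost always.

**Proof.** We again treat the target first.

**Claim 16.** *Construction 14 is a leaky problem with budgets $(Cb,b)$.*

**Proof.** Call a lock *overloaded* if the attacker flips more than $8Cb_0$ of its bits. Fewer than $N/8$ locks are overloaded.

Condition on the bits $u_{t,\Delta}$. For a lock that $z$ does not toggle, the attacker sees only one string of its pair, and the other locks are independent of it. By a union bound, except with negligible probability, every such lock that is not overloaded decodes to its original bit.

The addresses in $w$ are independent and uniform. By Hoeffding's inequality, at least $2N/3$ groups have $a_t\ne j_t$, except with probability $e^{-N/72}$.

Consider such a group with no overloaded lock. Three of its locks decode to their original bits. If the fourth does too, the vote is $y\oplus0=y$. If the fourth decodes to the other bit, the parity becomes $1-y$ and the address becomes $j_t$, so the vote is $(1-y)\oplus1=y$. Hence more than $2N/3-N/8>N/2$ votes equal $y$. ∎

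**Claim 17.** *Every blind learner has $\mathsf{err}+\mathsf{hit}=1$.*

**Proof.** The distribution of $(w,y)$ does not depend on $j$. Given $g$ and the bits of the fresh draw, $j$ is therefore uniform. So the toggled positions $a_t+j_t$ are uniform and independent of $g$ and of those bits. The toggled bits are then uniform subject to parity $1-y$ in every group, and the lock pairs are independent of all these choices.

It follows that, given $g$, the pair $(z,1-y)$ has the same distribution as $(w,y)$. Hence $\mathsf{hit}=\Pr[g(w)=y]=1-\mathsf{err}$. ∎

Lemma 6, with the best choice of $(j,P)$, gives Theorem 15. ∎

**Remark 18.** For general circuits, the two-hypothesis bound of Theorem 8 also holds at budgets $(Cb,b)$. Let $w$ be two independent locks from Lemma 13(b), both set to $y$. Let $g_j$ decode lock $j$, and let $z$ toggle lock $3-j$. Security is that of lock $j$, and the proof of Claim 11 applies unchanged.

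We now determine the exact dependence on the number of hypotheses.

**Construction 19 (One rejected index).** Let $2\le k<2^N$, $m\ge k$ and $J=[k]$. Write each $i\in\{0,\dots,k\}$ with $N$ bits, and let $\bar i$ be its bitwise complement. Put
$$\mathsf{msg}(0,i)=(i,\bar i,0^{2N}),\qquad \mathsf{msg}(1,i)=(0^{2N},i,\bar i).$$
Take $4N$ independent $(N,B)$-locks from Lemma 13(a).

1. The distribution $Q_j$ draws a uniform $y$ and an independent index $i$. Each element of $[k]\setminus\{j\}$ has probability $1/(m+1)$, and the remaining probability is on 0.
2. The strings $w$ and $z$ consist of the same locks, set to $\mathsf{msg}(y,i)$ and to $\mathsf{msg}(1-y,j)$, respectively.
3. The hypothesis $g_j$ outputs $y'$ if the locks decode to $\mathsf{msg}(y',i')$ with $i'\ne j$. Otherwise it outputs $\star$.

**Theorem 20.** *Let $\gamma>0$, and let $k(n)\ge2$ be polynomially bounded. There is an efficient class of $k$ hypotheses, with budgets $B\ge n^{1-\gamma}$ and $b\le n^\gamma$, such that any risk $\varepsilon$ attained at $(B,b)$ with a polynomial number $m\ge k$ of examples satisfies*
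$$\varepsilon\ge\frac{k-1}{e(m+k)}-\mathrm{negl}.$$

**Proof.** The strings $w$ and $z$ differ in at most $2N$ locks, so we may take $b=2N^2$. Also $n=\Theta(BN^3)$. Choosing $B=N^c$ for a large constant $c$ gives the stated budgets. The hypotheses do not depend on $m$.

**Claim 21.** *Construction 19 is a leaky problem with budgets $(B,b)$.*

**Proof.** Since $i\ne j$, we have $g_j(w)=y$ except with negligible probability. Suppose $g_j(w')=1-y$. Then the half of the message belonging to label $1-y$ decodes to $(i',\bar{i'})$ for some $i'\ne j$. This string has a 1 in a position where $(j,\bar j)$ has a 0. The lock in that position is set to 0 in both $w$ and $z$, so the attacker has defeated it from its string $w_0$ alone. A union bound over the locks finishes the proof. ∎

**Claim 22.** *With $\rho=(k-1)/(m+1)$, every blind learner has $\mathsf{err}+\rho\cdot\mathsf{hit}\ge\rho/e$.*

**Proof.** Let $U\subseteq[k]$ be the set of indices that do not occur in training. Given the training examples, their indices and $g$, the index $j$ is uniform on $U$, because all elements of $U$ have the same likelihood.

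Let $\alpha_i$ be the probability that $g$ outputs $y$ on fresh locks set to $\mathsf{msg}(y,i)$, for uniform $y$. Let $\bar\alpha$ be the average of $\alpha_i$ over $U$. Then $\mathsf{hit}=\mathbb E[\alpha_j]=\mathbb E[\bar\alpha]$, and
$$(m+1)\,\mathsf{err}\ \ge\ \mathbb E\sum_{i\in U\setminus\{j\}}(1-\alpha_i)\ =\ \mathbb E\big[(|U|-1)(1-\bar\alpha)\big]\ \ge\ \mathbb E\big[|U|-1\big]-(k-1)\,\mathsf{hit}.$$
Finally, $\mathbb E[|U|-1]=(k-1)\big(1-\frac1{m+1}\big)^m\ge(k-1)/e$. ∎

By Lemma 6, some realizable $D$ has $\mathsf{Risk}(L)+\rho\,\mathsf{Win}(L)\ge\rho/e-\mathrm{negl}$. Hence $(1+\rho)\varepsilon\ge\rho/e-\mathrm{negl}$, which is the bound in Theorem 20. ∎

## 4 Hardness of NP from Unlearnability

In this section we show that the assumption and the bounds of Section 3 are essentially the best possible. No hardness assumption is made here.

**Theorem 23.** *The following are equivalent, where learnability is required at $(b,b)$ for every budget $b(n)$.*

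1. $\mathbf{NP}\subseteq\mathbf{P/poly}$.
2. *Every efficient class is learnable by a learner that outputs members of the class.*
3. *Every pair of quadratic threshold functions with polynomially bounded integer weights is learnable without tamper detection.*
4. *Every efficient class is learnable with tamper detection.*

*Unconditionally, halfspaces are learnable without tamper detection.*

The proof uses ordinary uniform convergence, taken over attackers as well as hypotheses. The idea that an efficient optimal attacker yields a learner also appears, for query complexity, in Ashtiani et al. (2020).

**Lemma 24.** *For every finite class $\mathcal H_n$, budget $b$, size $s\ge n$ and $\varepsilon\in(0,1)$, there is a learner that uses*
$$m=O\Big(\frac{s\log s+\log|\mathcal H_n|+\log(1/\varepsilon)}{\varepsilon}\Big)$$
*examples and outputs $h\in\mathcal H_n$ with $\mathbb E[\mathsf{AdvRisk}_{D,b,s}(h)]\le\varepsilon$, whenever some $h^*\in\mathcal H_n$ has $\mathsf{AdvRisk}_{D,b,s}(h^*)\le\varepsilon/8$.*

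**Proof.** It suffices to consider deterministic attackers that draw no samples. There are at most $|\mathcal H_n|\,2^{O(s\log s)}$ pairs of a hypothesis and such an attacker. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\varepsilon/2$ both of the following hold:

- Every pair with success probability at most $\varepsilon/8$ succeeds on at most $\varepsilon m/4$ examples.
- Every pair with success probability above $\varepsilon/2$ succeeds on more than $\varepsilon m/4$ examples.

Output the hypothesis whose best attacker succeeds on the fewest examples. On this event, its adversarial risk is at most $\varepsilon/2$. ∎

**Proof (of Theorem 23).** Assume (1), and let $\mathcal H$ be efficient. Given a circuit $h$, an example and a budget, finding a defeating string is an NP search problem. So there is one polynomial $s_0\ge n$ such that, for every $h\in\mathcal H_n$, an attacker of size $s_0$ finds a defeating string whenever one exists. Then $\mathsf{AdvRisk}_{D,b,s}(h)\le\mathsf{AdvRisk}_{D,b,s_0}(h)$ for all $s$. Lemma 24 with size $s_0$ gives (2).

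Statement (2) implies (3) and (4). Statements (3) and (4) each imply (1), by Theorems 8 and 15 respectively.

Every halfspace on the cube has integer weights of polynomial bit length (Muroga et al., 1961). An optimal attacker flips up to $b$ coordinates, choosing those that move the linear form furthest toward the wrong label. So a polynomial $s_0$ as above exists unconditionally, and Lemma 24 applies. ∎

The upper bound matching Theorem 20 comes from the unanimity rule of Rivest and Sloan (1988). The lower bound for that rule's setting likewise uses hypotheses that each differ from a common one at a single point (compare the star sets of Hanneke and Yang, 2015). Construction 19 lets an efficient attacker move every input to the target's exceptional index.

**Theorem 25.** *Let $k$ and $m$ be polynomially bounded. For every efficient class of $k$ hypotheses and every $b$, a learner with tamper detection attains risk $\frac{k-1}{em}$ at $(b,b)$ from $m$ examples.*

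**Proof.** Keep the hypotheses that are correct on all training examples. Let $h(x)$ be their common value if they agree, and $\star$ otherwise. The target $h^*$ has negligible risk, so it is kept except with negligible probability. Assume it is kept.

If $x'$ defeats $h$ at $(x,y)$, then either some kept hypothesis errs on $(x,y)$, or $h^*(x')=1-y$. Queries to $h$ can be replaced by a circuit of fixed polynomial size, so the second event has negligible probability.

Each of the $k-1$ other hypotheses, if its risk is $p$, is both kept and wrong on the challenge with probability $p(1-p)^m\le pe^{-pm}\le1/(em)$. The target contributes a negligible amount. Summing gives the bound. ∎

## 5 Conclusion

Computational hardness can make a given classifier robust. We have shown that it also prevents a distribution-free learner from finding a robust classifier with polynomially many examples. The obstacle appears for two quadratic classifiers, and it disappears exactly when NP has small circuits. Tamper detection overcomes it for small classes, at a sample cost linear in their size.

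Two questions remain.

- Is the full class of quadratic threshold functions learnable with tamper detection, or when the learner's budget is a small constant fraction of the target's? Our lower bounds for these settings use more complex hypotheses.
- Which natural restrictions on the distribution restore learnability, while still allowing computational robustness to exceed information-theoretic robustness?

## Appendix A. Useful Tools

**Theorem 26 (PCP theorem; Arora and Safra, 1998; Arora et al., 1998).** *There is a constant $q$ for which the following is NP-hard. Given $N$ Boolean constraints, each on at most $q$ variables, distinguish the case in which all can be satisfied from the case in which every assignment satisfies fewer than $N/2$.*

We use the reduction of Feige et al. (1996), placed inside one graph $G_N$ that is independent of the instance. Name the variables $1,\dots,qN$. The vertices of $G_N$ are the pairs $(t,\pi)$, where $t\in[N]$ and $\pi$ assigns values to at most $q$ variables. Two distinct vertices are adjacent if they have the same $t$ or if their assignments conflict. The graph has $\mathrm{poly}(N)$ vertices and no independent set larger than $N$.

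An instance determines the set $R$ of vertices $(t,\pi)$ such that $\pi$ assigns exactly the variables of constraint $t$ and satisfies it. The size of the largest independent subset of $R$ equals the largest number of constraints that can be satisfied together. So it is NP-hard to distinguish sets $R$ containing an independent set of size $N$ from those containing none of size at least $N/2$. This is the gap problem of Section 3.2.

**Theorem 27 (Nearest codeword, in parity-check form; Arora et al., 1997).** *For every constant $K\ge1$, the following is NP-hard. Given $M\in\mathbb F_2^{N\times N}$, $v\in\mathbb F_2^N$ and $\kappa\in[N]$, distinguish the case in which $Mx=v$ has a solution of weight at most $\kappa$ from the case in which it has none of weight at most $K\kappa$.*

A certificate for this problem is a solution of weight at most $K\kappa$.

**Error-correcting codes (Justesen, 1972).** For some constant $\eta>0$, there are binary codes that encode $N$ bits into $\Lambda=O(N)$ bits and correct $\eta\Lambda$ errors in polynomial time.
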